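# Congestion between the time steps of entropic mean-field games: sharp McCann inequalities for Schrödinger bridges

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entropic time discretization of a variational mean-field game controls the density only at the grid times, and joins these times by Schrödinger bridges. We determine how congested the population can become in between. In dimension $d$, a bridge whose endpoint densities are at most $M$ has density at most $(27/16)^{d/2}M$, whatever the time step and the viscosity, and $27/16$ is optimal. This is the case $p=\infty$ of a McCann inequality in $L^p$, whose optimal constant per dimension we compute for every $p$ and every intermediate time. For $p=\infty$ we also find the exact asymptotics of the best mid-step constant, and we exhibit a Gibbs phenomenon at vanishing viscosity.

**Keywords:** Mean-field games, Schrödinger bridges, congestion, displacement convexity, Rényi entropy, sharp constants.

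**MS Classification:** 49Q22, 49N80, 39B62.

## 1 Introduction

For a quadratic Hamiltonian and potential couplings, the mean-field game system of Lasry and Lions [12] is formally the optimality system of
$$
\inf_{(\rho,v)}\Big\{\frac12\int_0^T\!\!\int_{\mathbb R^d}|v_s|^2\,d\rho_s\,ds+\int_0^TF(\rho_s)\,ds+G(\rho_T)\ :\ \partial_s\rho-\tfrac12\Delta\rho+\operatorname{div}(\rho v)=0\Big\},
$$
with prescribed initial density. Typical running costs are the soft congestion $F(\rho)=\int\rho^p$ and the hard congestion constraint $\rho\le M$. Benamou, Carlier, Di Marino and Nenna [3] approximate this problem by
$$
\inf_{\mu_1,\dots,\mu_N}\Big\{\sum_{k=0}^{N-1}\mathrm{FP}_{T/N}(\mu_k,\mu_{k+1})+\frac TN\sum_{k=1}^{N-1}F(\mu_k)+G(\mu_N)\Big\},\tag{1.1}
$$
where $\mathrm{FP}_h(\mu,\nu)$ is the least kinetic energy that steers the Fokker–Planck equation from $\mu$ to $\nu$ in time $h$. They prove $\Gamma$-convergence and rewrite (1.1) as an entropy minimization over path measures, which they solve by the Sinkhorn algorithm.

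The resulting path measure describes the population at all times, but it pays for congestion only on the grid. We ask how congested it can be between two time steps. For first-order games the interpolating curves are Wasserstein geodesics, as in [13], and McCann's theory [16] gives
$$
\|\rho_t\|_p\le\|\rho_0\|_p^{1-t}\|\rho_1\|_p^t .\tag{1.2}
$$
In particular, a density constraint imposed on the grid then holds everywhere. In (1.1) the interpolating curves are Schrödinger bridges. We show that for them (1.2) must be replaced by
$$
\|\rho_t\|_p\le e^{d\,c(r,t)}\,\|\rho_0\|_p^{1-t}\|\rho_1\|_p^t,\qquad r=1-\frac1p,\quad 1<p\le\infty,\tag{1.3}
$$
where
$$
c(r,t):=\chi(rt)+\chi(r(1-t))-\chi(r),\qquad \chi(x):=\frac12\log\frac{(1+x)^{1+x}}{(1-x)^{1-x}} .\tag{1.4}
$$
The positive number $c(r,t)$ is, for every $p$ and $t$, the smallest one for which (1.3) holds in all dimensions. For hard congestion its largest value is $c(1,\frac12)=\frac12\log\frac{27}{16}$. For $p=\infty$ and $t=\frac12$, we prove moreover that the best constant in dimension $d$ is equivalent, as $d\to\infty$, to
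$$
\frac{16\sqrt5}{9\sqrt{\pi d}}\Big(\frac{27}{16}\Big)^{d/2}.
$$

The limiting case $p\to1$ is known. Léonard [14] proved that the entropy is convex along bridges, Conforti [6] gave a quantitative version, and Ripani [18] proved that $\exp(-\mathrm{Ent}/d)$ is concave along them. At the other end of the scale, Gigli and Tamanini [11] proved, on $\mathsf{RCD}^*(K,N)$ spaces, that bridges between bounded densities with bounded supports are bounded uniformly in the noise. They rely on the Li–Yau inequality, which on $\mathbb R^d$ leads by the maximum principle to the factor $2^d$. We are not aware of an earlier determination of the optimal constants.

Our main tool is a three-point inequality for $\mathrm{FP}$, with Gaussian equality cases in every dimension. Its proof deforms a curve by running the heat flow for a duration that varies along the curve. This device is due to earlier authors: see Daneri and Savaré [8], Baradat and Monsaingeon [2], and Monsaingeon, Tamanini and Vorotnikov [17], who deduce convexity of the entropy from infinitesimal deformations of an optimal curve. Here a finite deformation is applied to a broken curve, and its cost is bounded sharply by Stam's inequality [19]. We then pass from entropies to $L^p$ norms by duality, in the spirit of Carlen and Cordero-Erausquin [4].

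Section 2 collects notation and known facts. The three-point inequality is proved in Section 3. Section 4 contains (1.3), its optimality and a Brunn–Minkowski form of it. Section 5 treats hard congestion in more detail and returns to the scheme (1.1).

## 2 Preliminaries

We identify absolutely continuous measures with their densities and set
$$
P_s(z):=(2\pi s)^{-d/2}e^{-|z|^2/2s},\qquad \mathrm{Ent}(\mu):=\int\mu\log\mu,\qquad I(\mu):=\int\frac{|\nabla\mu|^2}{\mu},
$$
with $P_0*f=f$. Relative entropy is denoted by $H(\cdot|\cdot)$. Let $\mathcal D$ be the set of probability densities on $\mathbb R^d$ with finite second moment and finite entropy. With $R_h(dx,dy):=P_h(x-y)\,dx\,dy$, define
$$
S_h(\mu,\nu):=\inf\{H(\gamma|R_h):\gamma\text{ has marginals }\mu,\nu\}.
$$
For $\mu,\nu\in\mathcal D$ the minimizer is unique and equals $f(x)g(y)R_h$ for some Borel functions $f,g\ge0$ [11, Proposition 2.1]. The optimal path measure has, at time $th$, the density
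$$
\rho_t=(P_{th}*f)\,(P_{(1-t)h}*g),\qquad 0\le t\le1.\tag{2.1}
$$

We call *bridge* any curve of probability densities of the form (2.1), with $h>0$ and $f,g\ge0$. A viscosity $\varepsilon$ only replaces $h$ by $\varepsilon h$. Inequality (1.3) is invariant under dilations of $\mathbb R^d$ and homogeneous in $f$ and in $g$. When studying it we may therefore take $h=1$ and disregard the normalization of the mass.

We shall use three known facts.

**(a) Dynamic formulation** ([5, 10]; see [3, Section 2]). For $\mu,\nu\in\mathcal D$ let
$$
\mathcal A_h(\mu,\nu):=\inf\int_0^h\Big(\frac12\int|v_s|^2\,d\nu_s+\frac18I(\nu_s)\Big)ds,
$$
where the infimum runs over narrowly continuous solutions of $\partial_s\nu_s+\operatorname{div}(\nu_sv_s)=0$ joining $\mu$ to $\nu$. Then
$$
S_h(\mu,\nu)=\mathrm{FP}_h(\mu,\nu)+\mathrm{Ent}(\mu)=\mathcal A_h(\mu,\nu)+\tfrac12\big(\mathrm{Ent}(\mu)+\mathrm{Ent}(\nu)\big).\tag{2.2}
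$$
The action $\mathcal A$ is symmetric, and subadditive under concatenation of curves.

**(b) Chain rule** ([1, Chapter 10]; compare [3, Lemma 4.1]). Along a curve of finite action, $s\mapsto\mathrm{Ent}(\nu_s)$ is absolutely continuous, with derivative $\int v_s\cdot\nabla\nu_s$ for a.e. $s$.

**(c) Stam's inequality and de Bruijn's identity** ([19, 9]). If $\nu\in\mathcal D$, $I(\nu)<\infty$ and $\sigma>0$, then
$$
\frac d{I(P_\sigma*\nu)}\ge\frac d{I(\nu)}+\sigma,\qquad \mathrm{Ent}(\nu)-\mathrm{Ent}(P_\sigma*\nu)=\frac12\int_0^\sigma I(P_u*\nu)\,du.\tag{2.3}
$$

The function $\chi$ in (1.4) is odd and continuous on $[-1,1]$, and $\chi'(x)=1+\frac12\log(1-x^2)$. It is thus strictly concave on $[0,1]$, so that
$$
0<c(r,t)\le c(r,\tfrac12)\qquad\text{for }0<r\le1,\ 0<t<1.
$$
Given such $r$ and $t$, we always write
$$
a_0:=r(1-t),\qquad a_1:=rt .
$$

Finally, let $\Omega_d(z)$ be the mean of $e^{z\xi_1}$ over $\xi\in S^{d-1}$. For $d\ge2$,
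$$
\Omega_d(z)=C_d\int_{-1}^1e^{z\theta}(1-\theta^2)^{\frac{d-3}2}\,d\theta,\qquad C_d\sim\sqrt{d/2\pi}.
$$
Laplace's method gives, as $d\to\infty$ and uniformly for $z$ in bounded subsets of $[0,\infty)$,
$$
\Omega_d(d\,z)\sim\frac{e^{d\Lambda(z)}}{\sqrt{1-\theta(z)^4}},\qquad \Lambda(z):=\max_{|\theta|<1}\Big\{z\theta+\frac12\log(1-\theta^2)\Big\}.\tag{2.4}
$$
Here the maximizer $\theta(z)=\Lambda'(z)$ solves $\theta/(1-\theta^2)=z$. By Stirling's formula, the volume of the unit ball satisfies
$$
|B_1|\sim(\pi d)^{-1/2}(2\pi e/d)^{d/2}.\tag{2.5}
$$

## 3 A three-point inequality

### 3.1 Heating a curve

We begin with a consequence of (2.3). Its first step is the usual argument for Costa's concavity of the entropy power [7].

**Lemma 3.1.** *Let $\nu\in\mathcal D$ with $I(\nu)<\infty$, let $\sigma>0$, and set $\tilde\nu:=P_\sigma*\nu$ and $J:=\mathrm{Ent}(\nu)-\mathrm{Ent}(\tilde\nu)$. For all $A,B>0$,*
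$$
\sigma\big(A\,I(\nu)-B\,I(\tilde\nu)\big)\ge(B-A)\Big(2J-d\log\frac BA\Big).
$$

*Proof.* Put $I_u:=I(P_u*\nu)$. Stam's inequality on $[0,u]$ and on $[u,\sigma]$ gives
$$
0<\frac d{I_0}+u\le\frac d{I_u}\le\frac d{I_\sigma}-\sigma+u .
$$
Taking reciprocals and integrating over $(0,\sigma)$, we obtain
$$
-\log\Big(1-\frac{\sigma I_\sigma}d\Big)\le\frac{2J}d\le\log\Big(1+\frac{\sigma I_0}d\Big).
$$
With $y:=e^{2J/d}$, this says that $\sigma I_0\ge d(y-1)$ and $\sigma I_\sigma\le d(1-1/y)$. Writing $y=\frac BAe^z$, we get
$$
\sigma(AI_0-BI_\sigma)\ge d\big(B(e^z-1)+A(e^{-z}-1)\big)\ge d(B-A)z,
$$
which is the claim. ∎

For $a\in[-1,1]$ and $\mu\in\mathcal D$, set
$$
\mathcal H_a(\mu):=a\,\mathrm{Ent}(\mu)+d\,\chi(a).
$$
This quantity is odd in $a$.

**Lemma 3.2.** *Let $0<r\le1$, $0<t<1$ and $\nu_0,\nu\in\mathcal D$. Set $\tilde\nu:=P_{2rt(1-t)}*\nu$. Then*
$$
\mathcal A_t(\nu_0,\nu)-\mathcal A_t(\nu_0,\tilde\nu)\ge\frac12\mathcal H_r(\nu)-\mathcal H_{a_0}(\nu_0)+\frac12\mathcal H_{a_0-a_1}(\tilde\nu).
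$$

*Proof.* Let $(\nu_s,v_s)_{0\le s\le t}$ be a curve of finite action from $\nu_0$ to $\nu$. Define
$$
b(s):=rs+a_0,\qquad\tilde b(s):=rs-a_0,\qquad\sigma(s):=2a_0s .
$$
For $0<s<t$ we have
$$
|\tilde b|<b<1,\qquad \sigma'=b-\tilde b,\qquad b^2-\tilde b^2=2r\sigma.\tag{3.1}
$$
The curve $\tilde\nu_s:=P_{\sigma(s)}*\nu_s$ joins $\nu_0$ to $\tilde\nu$. Set
$$
w_s:=v_s-\frac b2\nabla\log\nu_s,\qquad
\tilde w_s:=\frac{P_{\sigma}*(\nu_sw_s)}{\tilde\nu_s},\qquad
\tilde v_s:=\tilde w_s+\frac{\tilde b}2\nabla\log\tilde\nu_s .
$$
In the sense of distributions,
$$
\partial_s\tilde\nu_s=\frac{\sigma'}2\Delta\tilde\nu_s-\operatorname{div}(\tilde\nu_s\tilde w_s)-\frac b2\Delta\tilde\nu_s=-\operatorname{div}(\tilde\nu_s\tilde v_s).
$$
By the Cauchy–Schwarz inequality,
$$
\int|\tilde w_s|^2\,d\tilde\nu_s\le\int|w_s|^2\,d\nu_s.\tag{3.2}
$$
Since also $I(\tilde\nu_s)\le I(\nu_s)$, the new curve has finite action.

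Let $L_s$ and $\tilde L_s$ be the integrands of the two actions, and put $E_s:=\mathrm{Ent}(\nu_s)$ and $\tilde E_s:=\mathrm{Ent}(\tilde\nu_s)$. Expanding $|w_s|^2$ and using the chain rule, we find for a.e. $s$
$$
L_s=\frac12\int|w_s|^2\,d\nu_s+\frac b2E_s'+\frac{1-b^2}8I(\nu_s).
$$
The same formula holds with tildes. Apply Lemma 3.1 with $A=1-b^2$ and $B=1-\tilde b^2$. By (3.1), $B-A=2r\sigma$, so that
$$
\frac{1-b^2}8I(\nu_s)-\frac{1-\tilde b^2}8I(\tilde\nu_s)\ge\frac r2(E_s-\tilde E_s)+\frac{rd}4\log\frac{1-b^2}{1-\tilde b^2}.
$$
The last term equals $\frac{rd}2(\chi'(b)-\chi'(\tilde b))$, and $b'=\tilde b'=r$. Together with (3.2), this yields
$$
L_s-\tilde L_s\ge\frac12\,\partial_s\Big(\mathcal H_{b(s)}(\nu_s)-\mathcal H_{\tilde b(s)}(\tilde\nu_s)\Big).
$$
The pair $(b,\tilde b)$ equals $(a_0,-a_0)$ at $s=0$ and $(r,a_1-a_0)$ at $s=t$. We conclude by integrating over $(0,t)$ and taking the infimum over the original curve. ∎

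### 3.2 The cost of an intermediate marginal

Prescribing one more marginal can only increase the energy in (1.1). The next result bounds the increase from below in terms of entropies alone.

**Theorem 3.3.** *For $\nu_0,\nu,\nu_1\in\mathcal D$, $0<t<1$ and $0<r\le1$,*
$$
\begin{aligned}
&\mathrm{FP}_t(\nu_0,\nu)+\mathrm{FP}_{1-t}(\nu,\nu_1)-\mathrm{FP}_1(\nu_0,\nu_1)\\
&\qquad\ge r\big(\mathrm{Ent}(\nu)-(1-t)\mathrm{Ent}(\nu_0)-t\,\mathrm{Ent}(\nu_1)\big)-d\,c(r,t).
\end{aligned}\tag{3.3}
$$

*Proof.* By (2.2), we may replace $\mathrm{FP}$ by $\mathcal A$ on the left-hand side. Apply Lemma 3.2 to $(\nu_0,\nu,t)$ and to $(\nu_1,\nu,1-t)$. The measure $\tilde\nu$ is the same in both cases, while $a_0$ and $a_1$ are exchanged. The terms $\mathcal H_{\pm(a_0-a_1)}(\tilde\nu)$ therefore cancel when we add the two inequalities. Since
$$
\mathcal A_1(\nu_0,\nu_1)\le\mathcal A_t(\nu_0,\tilde\nu)+\mathcal A_{1-t}(\tilde\nu,\nu_1),
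$$
the left-hand side of (3.3) is at least $\mathcal H_r(\nu)-\mathcal H_{a_0}(\nu_0)-\mathcal H_{a_1}(\nu_1)$. This is the right-hand side of (3.3). ∎

## 4 McCann inequalities and optimality

### 4.1 The $L^p$ estimate

**Theorem 4.1.** *Let $1<p\le\infty$, $r=1-1/p$ and $0<t<1$. Every bridge in $\mathbb R^d$ satisfies*
$$
\|\rho_t\|_p\le e^{d\,c(r,t)}\,\|\rho_0\|_p^{1-t}\|\rho_1\|_p^t .
$$

*Proof.* Take $h=1$. Replacing $f$ and $g$ by $\min(f,n)\mathbf 1_{B_n}$ and $\min(g,n)\mathbf 1_{B_n}$ decreases $\rho_0$ and $\rho_1$, and the corresponding functions at time $t$ increase to $\rho_t$ as $n\to\infty$. After renormalizing, we may thus assume that $f$ and $g$ are bounded and compactly supported. All the densities are then bounded, so the case $p=\infty$ follows by letting $p\to\infty$. Assume from now on that $p<\infty$.

The functions $\psi:=P_t*f$ and $\phi:=P_{1-t}*g$ have Gaussian upper and lower bounds. Hence $\nu:=\rho_t^p/\|\rho_t\|_p^p$ belongs to $\mathcal D$, and $\log\psi,\log\phi\in L^1(\nu)$. Consider the plans
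$$
\gamma_0:=f(x)\frac{\nu(z)}{\psi(z)}R_t(dx,dz),\qquad\gamma_1:=\frac{\nu(z)}{\phi(z)}g(y)R_{1-t}(dz,dy).
$$
Both have $z$-marginal $\nu$. Call their other marginals $\nu_0$ and $\nu_1$. Since $\nu/\psi$ and $\nu/\phi$ are bounded, we have $\nu_0\le Cf$ and $\nu_1\le Cg$. Thus $\nu_0,\nu_1\in\mathcal D$, and both integrals in
$$
\Theta:=\int\log f\,d\nu_0+\int\log g\,d\nu_1
$$
converge absolutely. Using $\gamma_0$ and $\gamma_1$ as competitors, and recalling that $\rho_t=\psi\phi$, we get
$$
S_t(\nu_0,\nu)+S_{1-t}(\nu,\nu_1)\le\Theta+\mathrm{Ent}(\nu)+H(\nu|\rho_t).\tag{4.1}
$$

On the other hand, any plan $\gamma$ between $\nu_0$ and $\nu_1$ satisfies
$$
H(\gamma|R_1)=\Theta+H\big(\gamma\,|\,f(x)g(y)R_1\big).
$$
The marginals of $f(x)g(y)R_1$ are $\rho_0$ and $\rho_1$, and relative entropy decreases under each of the two projections. Therefore
$$
S_1(\nu_0,\nu_1)\ge\Theta+(1-t)H(\nu_0|\rho_0)+tH(\nu_1|\rho_1).\tag{4.2}
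$$

By (2.2), the left-hand side of (3.3) equals
$$
S_t(\nu_0,\nu)+S_{1-t}(\nu,\nu_1)-S_1(\nu_0,\nu_1)-\mathrm{Ent}(\nu).
$$
Writing $D(\mu,\rho):=H(\mu|\rho)-r\,\mathrm{Ent}(\mu)$, we deduce from (3.3), (4.1) and (4.2) that
$$
D(\nu,\rho_t)\ge(1-t)D(\nu_0,\rho_0)+tD(\nu_1,\rho_1)-d\,c(r,t).
$$
Finally,
$$
D(\mu,\rho)=\frac1pH\Big(\mu\,\Big|\,\frac{\rho^p}{\|\rho\|_p^p}\Big)-\log\|\rho\|_p .
$$
Hence $D(\nu_i,\rho_i)\ge-\log\|\rho_i\|_p$, whereas $D(\nu,\rho_t)=-\log\|\rho_t\|_p$. The theorem follows. ∎

*Remark 4.2.* The same inequality holds on the flat torus, where the computations of [3] are carried out. By truncation we may take $f,g$ bounded and periodic. Apply the theorem to $f\mathbf 1_{[-n,n]^d}$ and $g\mathbf 1_{[-n,n]^d}$. The resulting endpoint functions lie below the periodic ones. At time $t$, the difference from the periodic density tends to zero uniformly on $[-n+\sqrt n,n-\sqrt n]^d$. It remains to divide by $(2n)^{d/p}$ and let $n\to\infty$.

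### 4.2 Optimality

Let $K_d(p,t)$ be the smallest constant such that
$$
\|\rho_t\|_p\le K_d(p,t)\,\|\rho_0\|_p^{1-t}\|\rho_1\|_p^t
$$
for all bridges in $\mathbb R^d$.

**Theorem 4.3.** *For all $1<p\le\infty$ and $0<t<1$,*
$$
\lim_{d\to\infty}K_d(p,t)^{1/d}=e^{c(r,t)} .
$$

*Proof.* Only the lower bound remains to be proved. We condition the reversible Brownian motion to lie in two thin spherical shells at times $0$ and $1$. For $u\ge0$ let
$$
\Sigma_u:=\big\{x\in\mathbb R^d:\ \big||x|^2/d-u\big|\le d^{-1/2}\big\}.
$$
For $w>0$, (2.5) gives $\frac1d\log|\Sigma_w|\to\frac12\log(2\pi ew)$. Averaging over spheres,
$$
(P_h*\mathbf 1_{\Sigma_w})(x)=(2\pi h)^{-d/2}\int_{\Sigma_w}e^{-\frac{|x|^2+|y|^2}{2h}}\,\Omega_d\Big(\frac{|x||y|}h\Big)dy .
$$
Let $m\ge0$ solve $m(m+h)=uw$. Then $\Lambda(\sqrt{uw}/h)=\frac mh+\frac12\log\frac h{m+h}$. So (2.4) shows that, uniformly in $x\in\Sigma_u$,
$$
\frac1d\log(P_h*\mathbf 1_{\Sigma_w})(x)\longrightarrow\ell_h(u,w):=\frac12\log\frac{ew}{m+h}-\frac{u+w-2m}{2h}.\tag{4.3}
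$$

We now choose
$$
u_0:=\frac{1-a_0^2}{2r},\qquad u_1:=\frac{1-a_1^2}{2r},\qquad u:=\frac{1-r^2}{2r},\tag{4.4}
$$
and take $f=\mathbf 1_{\Sigma_{u_0}}$, $g=\mathbf 1_{\Sigma_{u_1}}$ and $h=1$ in (2.1). For $i=0,1$, the function $\rho_i$ vanishes outside $\Sigma_{u_i}$, and (4.3) gives
$$
\frac1d\log\|\rho_i\|_p\to\ell_1(u_i,u_{1-i})+\frac{1-r}2\log(2\pi eu_i).
$$
Restricting $\rho_t$ to $\Sigma_u$, we also get
$$
\liminf_{d\to\infty}\frac1d\log\|\rho_t\|_p\ge\ell_t(u,u_0)+\ell_{1-t}(u,u_1)+\frac{1-r}2\log(2\pi eu).
$$
When $p=\infty$ we have $u=0$, and all terms with the factor $1-r$ are omitted. It thus suffices to prove the identity
$$
\ell_t(u,u_0)+\ell_{1-t}(u,u_1)-(1-t)\ell_1(u_0,u_1)-t\,\ell_1(u_1,u_0)+\frac{1-r}2\log\frac u{u_0^{1-t}u_1^t}=c(r,t).\tag{4.5}
$$

Put $h_0:=t$ and $h_1:=1-t$. For $\ell_1(u_i,u_{1-i})$ one has
$$
m=\frac{(1-a_0)(1-a_1)}{2r},\qquad m+1=\frac{(1+a_0)(1+a_1)}{2r},
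$$
and for $\ell_{h_i}(u,u_i)$ one has
$$
m=\frac{(1+a_i)(1-r)}{2r},\qquad m+h_i=\frac{(1-a_i)(1+r)}{2r}.
$$
Substitution in (4.3) gives
$$
\ell_1(u_i,u_{1-i})=\frac12\log\frac{1-a_{1-i}}{1+a_i}+\frac r4,\qquad
\ell_{h_i}(u,u_i)=\frac12\log\frac{1+a_i}{1+r}+\frac{a_{1-i}}4 .
$$
The terms without logarithms cancel in (4.5), because $a_0+a_1=r$. In twice the left-hand side of (4.5), the coefficients of $\log(1+a_i)$, $\log(1-a_i)$, $\log(1+r)$ and $\log(1-r)$ are respectively $1+a_i$, $-(1-a_i)$, $-(1+r)$ and $1-r$. The sum is $2c(r,t)$, which proves (4.5). ∎

*Remark 4.4.* Gaussian plans minimize $H(\cdot|R_h)$ for given second moments, and optimizing the covariance gives
$$
S_h(P_u,P_w)=\mathrm{Ent}(P_u)-d\,\ell_h(u,w).
$$
For $r<1$, identity (4.5) then says exactly that $(\nu_0,\nu,\nu_1)=(P_{u_0},P_u,P_{u_1})$, with the variances (4.4), is an equality case of (3.3). For these $r$, Theorem 3.3 is therefore sharp in each dimension.

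### 4.3 A Brunn–Minkowski form

For a probability density $\rho\in L^p$, set $\mathcal N_p(\rho):=\|\rho\|_p^{-1/(rd)}$. This quantity is homogeneous of degree one under dilations, and it equals $|E|^{1/d}$ when $\rho$ is uniform on $E$.

**Corollary 4.5.** *Let $1<p\le\infty$ and $\kappa_p:=e^{-c(r,1/2)/r}$. Every bridge with endpoints in $L^p$ satisfies*
$$
\mathcal N_p(\rho_t)\ge\kappa_p\big((1-t)\,\mathcal N_p(\rho_0)+t\,\mathcal N_p(\rho_1)\big).\tag{4.6}
$$
*For each fixed $t\in(0,1)$, $\kappa_p$ is the largest constant for which this holds in all dimensions. In particular, the optimal constant for $p=\infty$ is $\frac4{3\sqrt3}$.*

*Proof.* The density (2.1) is that of
$$
(1-t)X_0+tX_1+\sqrt{ht(1-t)}\,Z,
$$
where $(X_0,X_1)$ has law $f(x)g(y)R_h$ and $Z$ is an independent standard Gaussian vector. The possible laws of $(X_0,X_1)$ are those with a density $\hat f(x)\hat g(y)e^{x\cdot y/h}$. Given $\lambda\in(0,1)$, the pair $(\frac{1-t}{1-\lambda}X_0,\frac t\lambda X_1)$ has a law of the same kind, with parameter $h\frac{t(1-t)}{\lambda(1-\lambda)}$. It therefore defines a bridge $\rho'$ such that
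$$
\rho'_\lambda=\rho_t,\qquad(1-\lambda)\,\mathcal N_p(\rho'_0)=(1-t)\,\mathcal N_p(\rho_0),\qquad\lambda\,\mathcal N_p(\rho'_1)=t\,\mathcal N_p(\rho_1).\tag{4.7}
$$

Let $\bar{\mathcal N}:=(1-t)\mathcal N_p(\rho_0)+t\mathcal N_p(\rho_1)$ and choose $\lambda=t\,\mathcal N_p(\rho_1)/\bar{\mathcal N}$. Then $\mathcal N_p(\rho_0')=\mathcal N_p(\rho_1')=\bar{\mathcal N}$, and Theorem 4.1 applied to $\rho'$ gives
$$
\mathcal N_p(\rho_t)\ge e^{-c(r,\lambda)/r}\,\bar{\mathcal N}\ge\kappa_p\,\bar{\mathcal N}.
$$

Conversely, suppose that (4.6) holds in all dimensions, at some time $t$, with a constant $\kappa$. By (4.7) it also holds at time $\frac12$. The arithmetic–geometric mean inequality then gives $K_d(p,\frac12)\le\kappa^{-rd}$, and Theorem 4.3 forces $\kappa\le\kappa_p$. ∎

As $p\to1$ we have $\kappa_p=1-r^2/8+O(r^4)$, and (4.6) reduces to Ripani's concavity inequality [18].

## 5 Hard congestion

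### 5.1 Exact asymptotics of the overshoot

Write $K_d:=K_d(\infty,\frac12)$. The maximum principle fails in every dimension. Indeed, $f=g=\mathbf 1_{[-\sqrt2,\sqrt2]^d}$ and $h=1$ give $\|\rho_0\|_\infty=\|\rho_1\|_\infty=\operatorname{erf}(1)^d$ and $\rho_{1/2}(0)=\operatorname{erf}(\sqrt2)^{2d}$. Together with Theorem 4.1, this shows that
$$
1.08^d<K_d\le(27/16)^{d/2}<1.3^d .
$$
We do not determine $K_d$ for fixed $d$, but a rearrangement argument gives its exact asymptotics.

**Theorem 5.1.** *As $d\to\infty$,*
$$
K_d\sim\frac{16\sqrt5}{9\sqrt{\pi d}}\Big(\frac{27}{16}\Big)^{d/2}.
$$
*This value is asymptotically attained by bridges with $\rho_0=\rho_1$.*

*Proof.* As before, we may take $h=1$ and $f,g$ bounded with compact support. By translation it suffices to consider $\rho_{1/2}(0)$. Set
$$
\alpha(x):=f(x)P_{1/2}(x),\qquad\beta(y):=g(-y)P_{1/2}(y),\qquad\Gamma(z):=(\pi/2)^{d/2}e^{|z|^2/2}.
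$$
Since $P_1(x+y)=\Gamma(x-y)P_{1/2}(x)P_{1/2}(y)$, we have
$$
\rho_{1/2}(0)=\int\alpha\int\beta,\qquad\rho_0=\alpha\,(\Gamma*\beta),\qquad\rho_1(-\,\cdot)=\beta\,(\Gamma*\alpha).\tag{5.1}
$$
Let $V(x):=|B_1||x|^d$. The mean of $\Gamma(x-y)$ over the direction of $y$ is
$$
\bar\Gamma(x,y)=e^{\frac12(|x|-|y|)^2}\,\frac{\sqrt{V(x)V(y)}}{Q_d(|x||y|)},\qquad Q_d(z):=\frac{|B_1|\,(2z/\pi)^{d/2}}{e^z\,\Omega_d(z)}.\tag{5.2}
$$
We shall show that $K_d\sim4q_d$, where $q_d:=\max_{z>0}Q_d(z)$.

*Step 1: the size of $q_d$.* The function $Q_d$ decreases on $[d/2,\infty)$. By (2.4) and (2.5), uniformly in $0<z\le\frac12$,
$$
Q_d(d\,z)\sim\sqrt{\frac{1-\theta(z)^4}{\pi d}}\;e^{d\,\Xi(z)},\qquad\Xi(z):=\frac12\log(4ez)-z-\Lambda(z).
$$
The function $\Xi$ is strictly concave. Its derivative $\frac1{2z}-1-\theta(z)$ vanishes at $z=\frac38$, where $\theta=\frac13$ and $\Xi=\frac12\log\frac{27}{16}$. Consequently
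$$
q_d\sim\frac{4\sqrt5}{9\sqrt{\pi d}}\Big(\frac{27}{16}\Big)^{d/2},\qquad Q_d\Big(\frac{3d}8+\zeta\Big)\sim q_d\ \text{ uniformly for bounded }\zeta.\tag{5.3}
$$

*Step 2: $K_d\le4q_d$.* Let $M_i:=\|\rho_i\|_\infty$. Write the symmetric decreasing rearrangements as $\alpha^*=a(V)$ and $\beta^*=b(V)$, and put
$$
A:=\int_0^\infty a(u)\sqrt u\,du,\qquad B:=\int_0^\infty b(u)\sqrt u\,du,\qquad m(v):=\int_0^va(u)\sqrt u\,du .
$$
Given $v>0$, choose a set $E$ of measure $v$ on which $\alpha$ takes its largest values, so that $(\alpha\mathbf 1_E)^*=\alpha^*\mathbf 1_{\{V<v\}}$.

On any given ball, $\Gamma=L-(L-\Gamma)_+$ for $L$ large, and $(L-\Gamma)_+$ is symmetric decreasing. Riesz's rearrangement inequality [15, Theorem 3.7] therefore shows that rearrangement decreases integrals against $\Gamma(x-y)$. With (5.1) and (5.2), this gives
$$
M_0v\ge\iint(\alpha\mathbf 1_E)(x)\,\Gamma(x-y)\,\beta(y)\,dx\,dy\ge\iint_{V(x)<v}\alpha^*(x)\,\bar\Gamma(x,y)\,\beta^*(y)\,dx\,dy\ge\frac{B\,m(v)}{q_d}.
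$$
Thus $m(v)\le\min(A,q_dM_0v/B)$. By Fubini's theorem,
$$
\int\alpha=\int_0^\infty a(u)\,du=\frac12\int_0^\infty m(v)\,v^{-3/2}\,dv\le2\sqrt{q_dM_0A/B}.
$$
In the same way, $\int\beta\le2\sqrt{q_dM_1B/A}$. Multiplying the two bounds, we get $\rho_{1/2}(0)\le4q_d\sqrt{M_0M_1}$.

*Step 3: $\liminf K_d/q_d\ge4$.* Fix $0<\delta<1$, let $v_0:=|B_1|(3d/8)^{d/2}$, and take
$$
\alpha=\beta=V^{-1/2}\,\mathbf 1_{\{\delta v_0\le V\le v_0\}}.
$$
Then $\rho_0=\rho_1$ and $\rho_{1/2}(0)=4v_0(1-\sqrt\delta)^2$. On the support of $\alpha$ we have $|x|=\sqrt{3d/8}\,(1+O(1/d))$. For $x,y$ in this support, it follows that $|x|-|y|\to0$ and $|x||y|=3d/8+O(1)$. By (5.2) and (5.3),
$$
\bar\Gamma(x,y)=(1+o(1))\,\frac{\sqrt{V(x)V(y)}}{q_d}
$$
uniformly there. Hence $\|\rho_0\|_\infty\le(1+o(1))\,v_0/q_d$, and $\liminf K_d/q_d\ge4(1-\sqrt\delta)^2$. Letting $\delta\to0$ completes the proof. ∎

### 5.2 Consequences for the time discretization

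Given $\mu_0,\dots,\mu_N\in\mathcal D$, the path measure of least entropy with these marginals at the times $kT/N$ is the concatenation of the successive bridges [3, Section 3]. Denote its marginals by $(\hat\mu_s)_{0\le s\le T}$.

**Corollary 5.2.** *For every $T>0$ and $N\ge2$, the following statements hold.*

*(i) If $\mu_k\le M$ for all $k$, then $\hat\mu_s\le(27/16)^{d/2}M$ for all $s$.*

*(ii) For $1<p<\infty$,*
$$
\int_0^T\|\hat\mu_s\|_p^p\,ds\le e^{pd\,c(r,1/2)}\,\frac TN\sum_{k=0}^{N-1}\frac{\|\mu_k\|_p^p+\|\mu_{k+1}\|_p^p}2 .
$$

*(iii) Let $K<K_d$. There is a problem (1.1), whose costs are a constraint $\mu_k\le M$ at all grid times and a time-dependent potential with values in $[0,+\infty]$, such that the minimizer satisfies $\sup_s\|\hat\mu_s\|_\infty>KM$.*

*Proof.* Statements (i) and (ii) follow from Theorem 4.1 on each time step, using the arithmetic–geometric mean inequality for (ii).

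For (iii), take a bridge with $f,g$ bounded and compactly supported such that $\|\rho_{1/2}\|_\infty>K\sqrt{\|\rho_0\|_\infty\|\rho_1\|_\infty}$. Apply the transformation (4.7), with $p=\infty$ and the value of $\lambda$ chosen there. We obtain a bridge of the same kind, still denoted by $\rho$, with
$$
\|\rho_0\|_\infty=\|\rho_1\|_\infty=:M,\qquad\|\rho_\lambda\|_\infty>KM.
$$
After a dilation its parameter is $h=T/N$, and we may assume that $g\le1$.

Take $\mu_0=\rho_0$, and let the potential be $-h^{-1}\log g$ at time $h$ and zero at the other grid times. Let $R$ be the reversible Wiener measure, $X$ the canonical process, and $Q^*:=f(X_0)g(X_h)R$. In the entropic formulation of (1.1), a path measure $Q$ that starts from $\rho_0$ and satisfies the constraints has cost
$$
H(Q|R)-\int\log g(X_h)\,dQ=H(Q|Q^*)+\int\log f\,d\rho_0 .
$$
The marginals of $Q^*$ on the grid are $\rho_0$ and $P_{(k-1)h}*\rho_1$ for $k\ge1$, and all of them are at most $M$. Hence $Q^*$ is the minimizer. Its marginal at time $\lambda h$ is $\rho_\lambda$. ∎

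The data in (iii) depend on $N$. The statement concerns bounds that are uniform over the data, and it is compatible with the $\Gamma$-convergence proved in [3].

### 5.3 Vanishing viscosity

Without noise there is no overshoot, by (1.2). Our last result shows that the overshoot need not become small with the noise, even when the marginals are fixed.

**Proposition 5.3.** *Let $\rho^h$ be the optimal bridge with parameter $h$ from the uniform density on $[0,1]^d$ to itself. Then*
$$
\liminf_{h\to0}\|\rho^h_{1/2}\|_\infty>1 .
$$

*Proof.* The optimal plan is a product over the coordinates, so we may take $d=1$. By uniqueness the plan is symmetric, and we may choose $g=f$. Rescale so that $h=1$, the interval is $[0,L]$ with $L\to\infty$, and the endpoint functions equal $1$ on it. We then have
$$
f_L\,(P_1*f_L)=\mathbf 1_{[0,L]},\qquad\rho_{1/2}=(P_{1/2}*f_L)^2 .
$$
Set $m_L:=\sup P_{1/2}*f_L$, and suppose that $\limsup m_L\le1$ along a sequence $L\to\infty$.

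Let $\Phi_L:=P_1*\mathbf 1_{[0,L]}$. Starting from $P_1*f_L\le m_L$, the equation for $f_L$ gives successively, a.e. on $[0,L]$,
$$
f_L\ge\frac1{m_L},\qquad f_L\le\frac{m_L}{\Phi_L},\qquad f_L\ge\frac1{m_L\,P_1*(\mathbf 1_{[0,L]}/\Phi_L)} .
$$
For $L\ge1$ we have $\Phi_L\ge\frac13$ on $[0,L]$, and $\Phi_L$ converges to the Gaussian distribution function $\Phi$. By dominated convergence,
$$
\liminf f_L\ge\max(1,1/\Psi)\quad\text{a.e. on }(0,\infty),\qquad\Psi:=P_1*(\mathbf 1_{(0,\infty)}/\Phi).
$$
The function $\Psi$ is continuous, and $\Psi(0)=\int_0^\infty\Phi'/\Phi=\log2<1$. Hence $\liminf f_L\ge\mathbf 1_{(0,\infty)}+\eta\mathbf 1_{[\eta,2\eta]}$ a.e., for some $\eta>0$.

By Fatou's lemma, the convolution of this lower bound with $P_{1/2}$ is at most $1$ everywhere. This means that
$$
\eta\int_\eta^{2\eta}e^{-(x-y)^2}\,dy\le\int_{-\infty}^0e^{-(x-y)^2}\,dy\qquad\text{for all }x\in\mathbb R .
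$$
Multiply by $e^{x^2}$ and let $x\to+\infty$. The left-hand side tends to $+\infty$ and the right-hand side tends to $0$, a contradiction. ∎
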